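# On the Sample Complexity of Lipschitz Maps from the Uniform Hypercube into Arbitrary Finite Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether distances alone suffice for multi-class learning when the instances are uniform in $\{0,1\}^n$ and the classes form an *arbitrary* known metric space of size $2^b$, with $b\ge n$. We prove that every $L$-Lipschitz concept, and hence every low-distortion embedding, can be learned to error $\varepsilon Ln$ from $n^{O(\log b/\varepsilon)}$ random examples. For labels of polynomial length this is quasi-polynomial, whereas the bounds previously known to us for general metrics are exponential. A lower bound, valid even for isometries, shows that the worst-case error with $q$ examples is $Ln\log b/\log q$ up to a factor $O(\log n)$, for $n^2\le b\le q\le 2^{n/10}$. If balls of radius $L$ have polynomial size, then polynomially many examples suffice for each fixed $\varepsilon$. For constant $L$ this covers the edit distances on strings, trees and graphs of polynomial size. Our main tool is a correlation-breaking lemma for the noisy hypercube whose exponent is doubly logarithmic in the number of labels. All bounds are information theoretic, and our learners are not computationally efficient.

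## 1. Introduction

In structured prediction a class may be a sentence, a parse tree or a graph. There are exponentially many classes, and the correct label of a test instance has typically never been seen. Papakonstantinou, Xu and Yang (2016) proposed to study such tasks under a purely geometric promise: instances and labels form metric spaces, and the concept approximately preserves distances. They observed that isometries of the Hamming cube are easy to learn. They then proved that, for constant-distortion maps between edit spaces, polynomially many queries leave error $\Omega(n^{0.499})$. They asked which further conditions make learning possible, and whether anything can be done on-line.

The trivial error in that problem is of order $n$, so their lower bound leaves open whether the error *per input symbol* can tend to zero. We show that for uniform instances it can, with no condition on the label space other than a very mild one on its size.

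**What if labels have no coordinates?** Suppose that $\mathsf r:\{0,1\}^n\to\{0,1\}^n$ has constant Lipschitz constant in the Hamming distance. A typical output bit then has bounded total influence. It is close to a junta (Friedgut, 1998; Benjamini et al., 2014; Austin, 2016), and the low-degree algorithm learns it (Linial et al., 1993).

Now let the labels be unlabeled graphs, or vertices of an expander. There are no output bits to learn separately, and labels cannot be averaged or expanded in a Fourier basis. One can still use the nearest neighbor rule. However, a sample must have size $2^{\Omega(n)}$ before a typical instance has a neighbor within distance $0.49n$. Our results say that this exponential cost is avoidable.

> *For uniform instances, a low-distortion concept can be learned to vanishing error per symbol from subexponentially many examples, whatever the geometry of the labels, as long as there are $2^{2^{o(n)}}$ of them.*

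**Regression in metric spaces.** Tsir Cohen and Kontorovich (2022) give a Bayes-consistent learner for labels in general separable metric spaces. General finite-sample bounds for Lipschitz regression are exponential in the doubling dimension of the instances (Gottlieb et al., 2017), which for us is $\Theta(n)$. The high-dimensional bounds that we know rely on a linear structure on the labels (Klivans et al., 2004; Bizeul & Klartag, 2025).

One can import such a structure by embedding the labels into $\ell_1$, but the distortion of the embedding then enters the exponent of the sample size. For $2^b$ labels this distortion can be $\Omega(b)$ (Linial et al., 1995), which gives nothing. Even for edit distance it is $\exp(\Theta(\sqrt{\log n\log\log n}))$ (Ostrovsky & Rabani, 2007; OpenAI, 2026), so this route does not reach a quasi-polynomial bound.

**Breaking correlations by conditioning.** Our starting point is the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012): after a few variables are revealed, a random pair of variables is nearly independent. For uniformly random pairs the cost is logarithmic in the alphabet size (Brandão & Harrow, 2013; Manurangsi & Raghavendra, 2017). We need the same conclusion for *nearby* pairs of instances, which are an exponentially small fraction of all pairs.

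The closest earlier result is that of Barak, Raghavendra and Steurer (2011). Its cost is governed by the number of eigenvalues of the graph of pairs that exceed an inverse polynomial in the alphabet size. On the noisy cube with $2^b$ labels this gives $n^{O(b/\varepsilon)}$. We replace $b$ by $\log b$ in the exponent, for $b\ge n$. One step of our proof, resampling a variable from its conditional law, is the copy operation of Zhang and Yeung (1998).

**Our Contribution.** In the first three statements the instances are uniform in $\{0,1\}^n$, the label metric is known, and the loss is the distance to the correct label.

**Theorem 1** (informally stated). *For every metric space with $2^b$ labels, $b\ge n$, all $L$-Lipschitz concepts are learnable to error $\varepsilon Ln$ from $n^{O(\log b/\varepsilon)}$ random examples.*

**Theorem 2** (informally stated). *For $n^2\le b\le q\le 2^{n/10}$, some space with $2^b$ labels forces error $\Omega(n\log b/\log q)$ on every $q$-query learner, even if the concept is an isometric embedding.*

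**Theorem 3** (informally stated). *If the label space is finite and its balls of radius $L$ have at most $\Delta$ points, then $O(n)+\Delta^{O(1/\varepsilon^2)}$ examples suffice for error $\varepsilon Ln$.*

Theorem 1 follows from a statement that assumes no geometry at all.

**Theorem 4** (informally stated). *Fix $\varepsilon>0$, a bounded loss, labels of polynomial length, and a known product distribution over a fixed alphabet. With $n^{O(\log n/\varepsilon)}$ examples one can predict any concept almost as well as a rule that copies the correct label of a random $\varepsilon$-perturbation of the test instance. The exponent is optimal up to a constant factor.*

**The Role of the Distribution.** Some assumption on the instances is necessary. Take a code with $2^{\Omega(n)}$ words and minimum distance $n/4$. Any assignment of the values $0$ and $\lfloor n/4\rfloor$ to the codewords extends to a 1-Lipschitz function $g$, and $x\mapsto(x,g(x))$ has distortion at most 2 in $\ell_1$. Under the uniform distribution on the code, such concepts need exponentially many examples. Our upper bounds use neither experts nor membership queries.

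## 2. Preliminaries and notation

**Resources.** We count examples or queries, not running time. We write $\log$ for $\log_2$, measure entropy $H$ and mutual information $I$ in bits, and measure relative entropy $\mathrm{KL}$ in nats. Total variation distance is denoted by $\mathrm{TV}$. Throughout, $n\ge2$.

**Spaces and Concepts.** The instance space is $\mathcal X=\Sigma^n$ with the Hamming distance $d_H$, where $\Sigma$ is finite. Unless stated otherwise, $\Sigma=\{0,1\}$ and the distribution $\mathsf D$ on $\mathcal X$ is uniform. The label space $(\mathcal Y,d)$ is finite. A concept $\mathsf r:\mathcal X\to\mathcal Y$ is *$L$-Lipschitz* if $d(\mathsf r(x),\mathsf r(y))\le L\,d_H(x,y)$ for all $x,y$. Edit distance never exceeds Hamming distance, so our upper bounds also cover concepts that are Lipschitz for edit distance on $\mathcal X$.

**Definition 5** (learner and error). *A learner knows $\mathsf D$, $\mathcal Y$ and a loss $\ell$. It receives independent examples $(x,\mathsf r(x))$ with $x\sim\mathsf D$, may toss coins, and outputs a classifier $h:\mathcal X\to\mathcal Y$. Its error on $\mathsf r$ is the expectation of*
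$$\mathcal R_{\mathsf r}(h)=\mathbb E_{x\sim\mathsf D}\,\ell(\mathsf r(x),h(x)).$$
*By default $\ell=d$. A query learner instead chooses its training instances adaptively.*

**Priors.** A *prior* $\pi$ is the law of a random concept $F$. There are finitely many concepts, and finitely many deterministic learners with a given budget. By von Neumann's minimax theorem, if a bound can be achieved on average for each prior, then a single randomized learner achieves it for every concept.

**Noise.** Let $\mathsf D=\mathsf D_1\times\dots\times\mathsf D_n$. A random *overwrite* $\omega$ selects each coordinate $i$ independently with probability $\varepsilon$ and assigns it a fresh symbol from $\mathsf D_i$. The string $\omega(x)$ has these symbols on the selected coordinates and agrees with $x$ elsewhere. For $x\sim\mathsf D$ and $y=\omega(x)$ we call $(x,y)$ a *noisy pair*. It has the same law as $(y,x)$. We put
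$$\mathcal N_\varepsilon(\mathsf r)=\mathbb E\,\ell(\mathsf r(x),\mathsf r(y)).$$

We use the pinning lemma in the following standard form.

**Lemma 6.** *Let $C,U,V_1,\dots,V_m$ be finitely valued random variables with $H(U\mid C)\le\beta$. For $0\le j<m$, condition on $(C,V_1,\dots,V_j)$, and let $\alpha_j$ be the expected total variation distance between the law of $(U,V_{j+1})$ and the product of its marginals. Then $\frac1m\sum_j\alpha_j\le\sqrt{\beta/m}$.*

*Proof.* By the chain rule, $\sum_j I(U;V_{j+1}\mid C,V_1,\dots,V_j)\le\beta$. By the inequalities of Pinsker and Jensen, $\alpha_j^2$ is at most the $j$-th term. Now apply Cauchy–Schwarz. □

## 3. Power and limits over arbitrary label spaces

**Theorem 1.** *Let $\mathcal Y$ be a metric space with at most $2^b$ points, where $b\ge n$, and let $2\le q\le2^n$. There is a learner that uses $q$ uniform examples and has error*
$$O\!\left(Ln\cdot\frac{\log b}{\log q}\cdot\log\Big(2+\frac n{\log q}\Big)\right)$$
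*on every $L$-Lipschitz concept $\{0,1\}^n\to\mathcal Y$. For $1/n\le\varepsilon\le1$, error $\varepsilon Ln$ is achieved with $n^{O(\log b/\varepsilon)}$ examples.*

**Theorem 2.** *Let $n$ be sufficiently large and $n^2\le b\le q\le2^{n/10}$. There is a metric space $\mathcal Y$ with at most $2^b$ points such that every $q$-query learner has error at least*
$$\frac n{384}\cdot\frac{\log b}{\log q}$$
*on some isometric embedding $\{0,1\}^n\to\mathcal Y$, under the uniform distribution.*

Rescaling the metric gives Theorem 2 for any $L$. The two bounds differ by a factor $O(\log n)$, and by a constant factor when $\log q=\Theta(n)$. Together they give a sharp criterion: *error $o(Ln)$ is achievable from $2^{o(n)}$ uniform examples for all spaces with $2^b$ labels if and only if $\log b=o(n)$.* For sufficiency take $\log q\approx\sqrt{n\log b}$ in Theorem 1. For necessity use Theorem 2 with $b=q=2^{\Omega(n)}$.

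**Theorem 3.** *Let $\mathcal Y$ be a finite metric space in which every closed ball of radius $L$ has at most $\Delta$ points, where $\Delta\ge2$, and let $q\ge n$. There is a learner that uses $2q+1$ uniform examples and has error at most*
$$5Ln\sqrt{\frac{\log\Delta}{\lfloor\log q\rfloor}}$$
*on every $L$-Lipschitz concept $\{0,1\}^n\to\mathcal Y$.*

If the distance counts elementary moves and each label admits $\mathrm{poly}(n)$ moves, then $\Delta=n^{O(L)}$. Among objects of polynomial size, this covers strings and ordered trees under edit distance, permutations under reversals, and isomorphism classes of graphs under edge edits.

**Theorem 4.** *(a) Let $\mathsf D$ be a product distribution on $\Sigma^n$, let $|\mathcal Y|\le2^b$ with $b\ge1$, and let $\ell:\mathcal Y^2\to[0,1]$ be arbitrary. For $\varepsilon,\delta\in(0,1]$ put*
$$\lambda=\frac1\varepsilon\ln\frac{2nb}{\varepsilon\delta}.$$
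*There is a learner that uses $\big(|\Sigma|(2+n/\lambda)\big)^{O(\lambda)}$ examples and has error at most $\mathcal N_\varepsilon(\mathsf r)+\delta$ on every $\mathsf r:\Sigma^n\to\mathcal Y$.*

*(b) There is an absolute constant $c>0$ with the following property. Fix $\varepsilon\in(0,1/2]$, let $n\le b\le n^{O(1)}$ be an integer, and let $\mathsf D$ be uniform on $\{0,1\}^n$. For some metric $\ell\le1$ on $2^b$ labels, every learner with at most $n^{c\log b/\varepsilon}$ queries has error at least $\mathcal N_\varepsilon(\mathsf r)+\frac12-o(1)$ on some $\mathsf r$, as $n\to\infty$.*

### 3.1. Warm-Up: Isometries That Are Hard to Learn

We begin with Theorem 2, which shows what a label metric can hide.

*Proof idea:* A label carries one entry from each of many random tables, and each table is addressed by a set of input coordinates. The metric charges for changing a coordinate, and then lets all entries addressed through that coordinate change for free. A classifier that gets every entry wrong must pay for a set of coordinates that meets every address.

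**Construction 7.** *Let $k,w\ge1$ be integers with $2kw\le n$. Choose $\lfloor n/(2kw)\rfloor$ disjoint groups of coordinates, each made of $2k$ cells of size $w$. Let $\mathcal S$ consist of all unions of $k$ cells from a common group, and let $M=|\mathcal S|\le n4^k$. Put*
$$\mathcal Y=\{0,1\}^n\times[4M]^{\mathcal S}.$$
*Let $d((x,u),(y,v))$ be the least size of a set $T\subseteq[n]$ that contains every $i$ with $x_i\ne y_i$ and meets every $S$ with $u_S\ne v_S$. Given tables $U_S:\{0,1\}^S\to[4M]$, define*
$$\mathsf r_U(x)=\big(x,(U_S(x_S))_{S\in\mathcal S}\big).$$

*Proof of Theorem 2.* Taking unions of the sets $T$ proves the triangle inequality, so $d$ is a metric. If $U_S(x_S)\ne U_S(y_S)$, then $S$ contains a coordinate on which $x$ and $y$ differ. Hence $d(\mathsf r_U(x),\mathsf r_U(y))=d_H(x,y)$.

A set that meets every member of $\mathcal S$ must touch at least $k+1$ cells of each group. Its size is therefore at least $k\lfloor n/(2kw)\rfloor\ge n/(4w)$.

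Set $k=\lfloor\frac18\log b\rfloor$ and $w=\lceil2\log q/k\rceil$. For large $n$ we have $k\ge\frac1{16}\log b$ and $kw\le3\log q$, so $2kw\le n$. Also $M\le b^{3/4}$. Consequently $\log|\mathcal Y|=n+M\log(4M)\le b$ and $2^{kw}\ge q^2\ge4qM$.

Choose all table entries independently and uniformly. A uniform test instance $x$ shares some address $x_S$ with some query with probability at most $qM2^{-kw}\le1/4$. Otherwise its $M$ entries are uniform given everything the learner has seen, and the classifier gets any of them right with probability at most $1/4$. So with probability at least $1/2$ all entries are wrong, and the loss is at least $n/(4w)$. Finally, $w\le48\log q/\log b$. □

### 3.2. What Can Replace the Low-Degree Algorithm?

The concepts above are isometries, yet they contain random functions of many variables. An upper bound must therefore use the number of labels. We use it only through the inequality $H(F(x))\le b$.

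Let $\pi$ be a prior, let $F,F'\sim\pi$ be independent, and let $(x,y)$ be an independent noisy pair. Define
$$\Gamma(\pi)=\mathrm{TV}\Big(\big(x,y,F(x),F(y)\big),\ \big(x,y,F(x),F'(y)\big)\Big).$$
If $\Gamma(\pi)$ is small, then a sample from $\pi$ can stand in for the true label of a neighbor. The next lemma says that few observations bring every prior into this state.

**Lemma 8** (decoupling). *In the setting of Theorem 4(a), there is a random set $W\subseteq\Sigma^n$ of size at most*
$$Q=\big(|\Sigma|(2+n/\lambda)\big)^{O(\lambda)}$$
*with the following property. For every prior $\pi$, if $F\sim\pi$ is independent of $W$ and $\pi'$ is its posterior law given $(W,F|_W)$, then $\mathbb E\,\Gamma(\pi')\le\delta$.*

*Proof idea:* We replace the label at $x$ by a sample from its conditional law given the labels of a few neighbors of $x$. A fresh neighbor $y$ can hardly notice the change. We then do the same at $y$, using the *new* labels of its neighbors, and keep alternating. The errors add up over the rounds and are never multiplied by the number of neighbors.

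After enough rounds, each of the two labels is computed from strings in which almost every coordinate has been overwritten. These strings lie in two small random sets that do not depend on $x$ or $y$. The ordinary pinning lemma makes the values on these two sets nearly independent.

### 3.3. Proof of the Decoupling Lemma

Put
$$m=\Big\lceil b\Big(\frac{32n}{\varepsilon\delta}\Big)^2\Big\rceil,\qquad s=\Big\lceil\frac{2\ln m}{\varepsilon}\Big\rceil,\qquad t=\Big\lceil\frac2\varepsilon\Big(2+\ln\big(1+\tfrac ns\big)\Big)\Big\rceil .$$
Then $\lambda\le s=O(\lambda)$ and $t+1\le8n/\varepsilon$. In particular,
$$(t+1)\sqrt{b/m}\le\delta/4.\tag{1}$$

Fix a prior $\pi$. A *predictor* $P$ is a randomized procedure that takes a concept $f$ and an instance $x$ and returns a label $P(f,x)$. Different runs always use independent coins. For predictors $P,P'$, let $\Lambda(P,P')$ be the law of
$$\big(x,\,y,\,P(F,x),\,P'(F,y)\big),$$
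where $F\sim\pi$ and $(x,y)$ is an independent noisy pair. Write $\Lambda^*$ for the image of a law $\Lambda$ under $(x,y,u,v)\mapsto(y,x,v,u)$. Noisy pairs are symmetric, so $\Lambda(P,P')^*=\Lambda(P',P)$.

**Construction 9** (alternating resampling). *Let $P_{-1}(f,x)=P_0(f,x)=f(x)$. Given $P_{k-1}$ and $P_k$, draw $F\sim\pi$, $x\sim\mathsf D$ and overwrites $\omega_1,\dots,\omega_m$, all independently. Set*
$$U=P_{k-1}(F,x),\qquad V_i=\big(\omega_i(x),\,P_k(F,\omega_i(x))\big).$$
*By Lemma 6 with $C=x$, fix $j<m$ with $\alpha_j\le\sqrt{b/m}$.*

*The predictor $P_{k+1}(f,x)$ generates $V_1,\dots,V_j$ in the same way, with $f$ in place of $F$. It returns a sample from the conditional law of $U$ given $(x,V_1,\dots,V_j)$ in the experiment above. On conditions of probability zero it returns an arbitrary label.*

**Lemma 10.** *For every $k\ge0$:*

1. *$(x,P_k(F,x))$ has the same law as $(x,F(x))$;*
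2. *$\mathrm{TV}\big(\Lambda(P_k,P_{k-1}),\Lambda(P_0,P_0)\big)\le k\sqrt{b/m}$.*

*Proof.* In the experiment of Construction 9, let $U'$ be the label that $P_{k+1}$ produces from $(x,V_1,\dots,V_j)$. Then $(x,U')$ and $(x,U)$ have the same law, and the first claim follows by induction.

Given $(x,V_1,\dots,V_j)$, the law of $(U',V_{j+1})$ is the product of the marginals of $(U,V_{j+1})$. So the laws of $(x,U',V_{j+1})$ and $(x,U,V_{j+1})$ are within distance $\alpha_j$. Given $(F,x)$, the variable $V_{j+1}$ is independent of $(U,U')$. Up to the order of the components, these two laws are therefore $\Lambda(P_{k+1},P_k)$ and $\Lambda(P_{k-1},P_k)$.

Writing $\Lambda_k=\Lambda(P_k,P_{k-1})$, we have shown that
$$\mathrm{TV}(\Lambda_{k+1},\Lambda_k^*)\le\sqrt{b/m}.$$
Since $\Lambda_0^*=\Lambda_0$ and $*$ preserves total variation distance, the second claim follows by induction. □

**Where the Predictors Look.** Let $\tau$ be the complete $m$-ary tree of depth $t+1$, with an independent overwrite on each edge. Its law does not depend on $\pi$. A node $v$ defines a map $x\mapsto v(x)$ by applying the overwrites on the path from the root to $v$, in order.

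For $k\le t+1$ we can run $P_k(f,x)$ with its overwrites taken from $\tau$. It then evaluates $f$ only at strings $v(x)$ with $v$ at depth $k$.

A coordinate is *alive* at $v$ if no overwrite on the path selects it. Call $\tau$ *good* if every node at depth $t$ has fewer than $s$ live coordinates. For good $\tau$, let $\mathcal Q(\tau)$ be the union of the ranges $v(\Sigma^n)$ over all nodes at depths $t$ and $t+1$. For other trees let $\mathcal Q(\tau)=\emptyset$. In both cases
$$|\mathcal Q(\tau)|\le K:=2m^{t+1}|\Sigma|^s.$$
On a good tree, $P_t$ and $P_{t+1}$ evaluate $f$ only on $\mathcal Q(\tau)$, *whatever the input $x$*.

Since $m\le e^{\varepsilon s/2}$, a union bound gives
$$\Pr[\tau\text{ is not good}]\le m^t\binom ns(1-\varepsilon)^{ts}\le\Big(\frac{en}s\,e^{-\varepsilon t/2}\Big)^s\le e^{-s}\le\frac\delta4.\tag{2}$$
The same inequality for $m$ gives
$$m^t\le e^{\varepsilon ts/2}\le\big(e^3(1+n/s)\big)^s.\tag{3}$$

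For independent trees $\tau,\tau'$ and independent $F,F'\sim\pi$, define
$$\gamma(\pi)=\mathbb E_{\tau,\tau'}\,\mathrm{TV}\Big(\big(F|_{\mathcal Q(\tau)},F|_{\mathcal Q(\tau')}\big),\ \big(F|_{\mathcal Q(\tau)},F'|_{\mathcal Q(\tau')}\big)\Big).$$

**Lemma 11.** *Every prior satisfies $\Gamma(\pi)\le\gamma(\pi)+3\delta/4$.*

*Proof.* Run $P_{t+1}(F,x)$ on $\tau$ and $P_t(F,y)$ on $\tau'$. By Lemma 10 and (1), the law of $(x,y)$ together with the two outputs is within $\delta/4$ of the law of $(x,y,F(x),F(y))$.

Now replace $F$ by $F'$ in the second run. Fix $x,y$ and two good trees, which are all independent of $(F,F')$. The outputs are then a fixed randomized function of the two restrictions to $\mathcal Q(\tau)$ and $\mathcal Q(\tau')$. By (2), the replacement changes the law by at most $\gamma(\pi)+\delta/2$.

After the replacement, the two outputs are independent given $(x,y)$. By the first part of Lemma 10, the resulting law is exactly that of $(x,y,F(x),F'(y))$. □

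*Proof of Lemma 8.* Let $M=\lceil16bK/\delta^2\rceil$. Draw independent trees $\tau_0,\dots,\tau_M$ and a uniform $J\in\{0,\dots,M-1\}$, and set
$$W=\mathcal Q(\tau_1)\cup\dots\cup\mathcal Q(\tau_J).$$
Then $|W|\le KM$. This has the claimed order by (3), because $m$, $b$ and $1/\delta$ are all $e^{O(\lambda)}$.

Apply Lemma 6 with
$$C=\tau_0,\qquad U=F|_{\mathcal Q(\tau_0)},\qquad V_i=\big(\tau_i,F|_{\mathcal Q(\tau_i)}\big),\qquad\beta=bK.$$
Let $\pi_j$ be the posterior of $F$ given $V_1,\dots,V_j$. Under this conditioning, $\tau_0$ and $\tau_{j+1}$ are still independent of each other and of $F$. Hence $\alpha_j=\mathbb E\,\gamma(\pi_j)$.

Since $\pi'=\pi_J$, we obtain $\mathbb E\,\gamma(\pi')\le\sqrt{bK/M}\le\delta/4$. Applying Lemma 11 to each value of $\pi'$ completes the proof. □

### 3.4. From Decoupling to Learning

We first remove the prior, and then replace the structured queries by random examples.

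**Lemma 12.** *In the setting of Theorem 4(a), there is a random set $\mathcal H$ of at most $2^{bQ}$ classifiers such that every concept $\mathsf r$ satisfies*
$$\mathbb E\min_{h\in\mathcal H}\mathcal R_{\mathsf r}(h)\le\mathcal N_\varepsilon(\mathsf r)+\delta.$$

*Proof.* Consider the following finite game. One player chooses $\mathsf r$. The other chooses a set $W$ of at most $Q$ instances and a rule that assigns a classifier $h_a$ to each $a\in\mathcal Y^W$. The second player pays $\mathcal R_{\mathsf r}(h_{\mathsf r|_W})-\mathcal N_\varepsilon(\mathsf r)$.

Against a prior $\pi$, the second player can draw $W$ from Lemma 8, draw $F'$ from the posterior, draw an overwrite $\omega$, and output $F'\circ\omega$. The expected payment is
$$\mathbb E\,\ell(F(x),F'(y))-\mathbb E\,\ell(F(x),F(y))\le\mathbb E\,\Gamma(\pi')\le\delta.$$
By the minimax theorem, one mixed strategy pays at most $\delta$ against every $\mathsf r$. Draw a set and a rule from this strategy, and let $\mathcal H=\{h_a:a\in\mathcal Y^W\}$. □

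*Proof of Theorem 4(a).* Draw $\mathcal H$ and return its member of least empirical loss on $q=\lceil bQ/\delta^2\rceil$ examples. By Hoeffding's maximal inequality, the expected excess error over the best member is at most $\sqrt{\ln|\mathcal H|/(2q)}\le\delta$. Replace $\delta$ by $\delta/2$ throughout. □

*Proof of Theorem 1.* Use Theorem 4(a) with $\ell=\min\{d/(3Ln),1\}$ and $\delta=\varepsilon$. An $L$-Lipschitz concept has $\mathcal N_\varepsilon(\mathsf r)\le\varepsilon/3$.

Let $z$ be the label of the first example. All values of $\mathsf r$ lie within $Ln$ of $z$. Whenever a prediction $h(x)$ is farther than $2Ln$ from $z$, replace it by $z$. The loss at $x$ is now at most $\min\{d(\mathsf r(x),h(x)),3Ln\}$. So the error in the metric $d$ is at most $3Ln(\varepsilon/3+\varepsilon)=4\varepsilon Ln$. Rescaling $\varepsilon$ gives the second assertion.

For the first assertion, put $a=\log(2+n/\log q)$ and $\varepsilon=Aa\log b/\log q$, where $A$ is a large constant. If $\varepsilon>1$, the constant classifier $z$ suffices. Otherwise, $\varepsilon\ge1/n$ and $b\ge n$ give
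$$\lambda\le\frac{5\log b}\varepsilon=\frac{5\log q}{Aa}.$$
The function $\lambda\mapsto\lambda\log(2+n/\lambda)$ is increasing. Hence the logarithm of the number of examples is
$$O\Big(\frac{\log q}{Aa}\big(a+\log(Aa)\big)\Big)=O\Big(\frac{\log A}A\Big)\log q,$$
which is at most $\log q$ for large $A$. □

**On-Line Learning.** Lemma 12 also applies to smoothed adversaries in the sense of Rakhlin et al. (2011). In round $i$ an instance $x_i$ is drawn from a law that, conditionally on the entire past, is pointwise at most $\mathsf D/\sigma$. The adversary chooses any label $z_i$. The learner sees $x_i$, predicts $\hat z_i$, and then sees $z_i$.

**Corollary 13.** *In the setting of Theorem 4(a), suppose that $\ell$ is a metric. For each horizon $T$ there is an on-line learner such that, against every such adversary and for every fixed $\mathsf r$,*
$$\mathbb E\sum_{i\le T}\ell(\hat z_i,z_i)\le\mathbb E\sum_{i\le T}\ell(\mathsf r(x_i),z_i)+\frac T\sigma\big(\mathcal N_\varepsilon(\mathsf r)+\delta\big)+\sqrt{TbQ}.$$

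*Proof.* Draw $\mathcal H$ and run exponential weights on it. The expected regret is at most $\sqrt{(T/2)\ln|\mathcal H|}$ (Cesa-Bianchi & Lugosi, 2006). Let $h\in\mathcal H$ minimize $\mathcal R_{\mathsf r}$. Given $\mathcal H$, smoothness yields $\mathbb E\,\ell(\mathsf r(x_i),h(x_i))\le\mathcal R_{\mathsf r}(h)/\sigma$. Conclude by the triangle inequality and Lemma 12. □

### 3.5. The Exponent in Theorem 4 Is Optimal

*Proof of Theorem 4(b).* Identify the cube with $\{\pm1\}^n$. Put
$$\rho=1-\varepsilon,\qquad k=\Big\lfloor\frac{\ln b}{4\ln(1/\rho)}\Big\rfloor,\qquad N=\binom nk,\qquad\theta=\frac{\rho^k}4\ge\frac{b^{-1/4}}4.$$
For large $n$ we have $k=\Theta(\log b/\varepsilon)$ and $N/b\ge n^{k/2}$. It is therefore enough to treat learners with at most $N/b$ queries.

Let $\mathcal Y=\{\pm1\}^b$. For $u\ne v$, set $\ell(u,v)=1/2$ if $\langle u,v\rangle\ge\theta b$, and $\ell(u,v)=1$ otherwise. This defines a metric. Let $\phi(x)\in\mathbb R^N$ be the unit vector with entries $N^{-1/2}\prod_{i\in S}x_i$ for $|S|=k$. Take independent standard Gaussian vectors $g_1,\dots,g_b$, and let
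$$F(x)=\big(\mathrm{sign}\langle g_a,\phi(x)\rangle\big)_{a\le b}.$$

**Neighbors Have Close Labels.** For a noisy pair let $\kappa=\langle\phi(x),\phi(y)\rangle$. Then $\mathbb E\kappa=\rho^k$. With independent uniform $k$-sets $S,S'$,
$$\mathbb E\kappa^2=\mathbb E\rho^{|S\triangle S'|}\le\rho^{2k}\,\mathbb E\,4^{|S\cap S'|}\le\rho^{2k}\sum_j3^j\binom kj\Big(\frac kn\Big)^j=(1+o(1))\rho^{2k}.$$
So $\kappa\ge\rho^k/2$ with probability $1-o(1)$. For such a pair, the $b$ products $F_a(x)F_a(y)$ are independent with mean $\frac2\pi\arcsin\kappa\ge\rho^k/\pi$. By Chebyshev's inequality their average exceeds $\theta$ with probability $1-o(1)$. Hence $\mathbb E\,\mathcal N_\varepsilon(F)\le\frac12+o(1)$.

**The Learner's Labels Are Far.** Give the learner the real numbers $\langle g_a,\phi(x')\rangle$ at each query $x'$, and let $V$ be the span of the queried vectors $\phi(x')$. Given the transcript, including the learner's coins, the $g_a$ are independent. Each is a known vector in $V$ plus a standard Gaussian in $V^\perp$.

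For a test instance $x$, let $\zeta$ be the squared length of the projection of $\phi(x)$ onto $V$. Since $\mathbb E\,\phi(x)\phi(x)^{\mathsf T}=\mathrm{Id}/N$, we have $\mathbb E\zeta\le1/b$. Given the transcript and $x$, the variable $\langle g_a,\phi(x)\rangle$ is Gaussian with variance $1-\zeta$ and some mean $\mu_a$. Its unconditional second moment is 1, so $\mathbb E\mu_a^2=\mathbb E\zeta\le1/b$.

When $\zeta\le1/2$, the conditional mean of $F_a(x)$ is at most $2|\mu_a|$ in absolute value. Also, $\langle h(x),F(x)\rangle/b$ has conditional variance at most $1/b$. Thus
$$\mathbb E\,\frac{|\langle h(x),F(x)\rangle|}b\le\frac2{\sqrt b}+\frac2b+\frac1{\sqrt b}=o(\theta).$$
By Markov's inequality the loss equals 1 with probability $1-o(1)$. Averaging over $F$ gives the required concept. □

### 3.6. Label Spaces with Small Balls

The proof of Theorem 3 uses a different argument. We first show that random examples reduce the entropy of a test label to a small multiple of $n$. Concentration of measure then turns small entropy into small distance.

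Write $x^i$ for $x$ with its $i$-th bit flipped. For a random concept $F$, put
$$h_0=\mathbb E_x H(F(x)),\qquad \mathrm{Inf}_i=\mathbb E_x H\big(F(x)\mid F(x^i)\big),$$
$$e(q)=\mathbb E_{x,x_1,\dots,x_q}H\big(F(x)\mid F(x_1),\dots,F(x_q)\big),$$
where the instances are independent and uniform. The following inequality has the same tradeoff as Friedgut's theorem, with entropy in place of variance.

**Lemma 14.** *Every random concept $F:\{0,1\}^n\to\mathcal Y$ and every $q\ge2$ satisfy*
$$e(q)\le\frac{2\big(h_0+\sum_i\mathrm{Inf}_i\big)}{\lfloor\log q\rfloor}.$$

*Proof.* A random *$i$-subcube* has its first $i$ coordinates free and the others fixed uniformly at random. A *sample of rate $m$* from it consists of a Poisson number of independent uniform points, with mean $m$. Inside $H$ and $I$, a sample $A$ stands for $F|_A$, with the locations held fixed. We write $A^i$ for $A$ with bit $i$ flipped in every point. Define

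- $\Phi_i(m)=\mathbb E\,H(A)$, for a sample $A$ of rate $m$ from a random $i$-subcube;
- $G_i(m)=\mathbb E\,H(A\mid A^i)$, for a sample $A$ of rate $m$ from a random $(i-1)$-subcube.

Subadditivity gives $G_i(1)\le\mathrm{Inf}_i$. We claim that
$$\Phi_i(2m)-\Phi_{i-1}(2m)\le2G_i(m)-G_i(2m).\tag{4}$$

Let $A,B$ be independent samples of rate $m$ from the same random $(i-1)$-subcube. Then $A\cup B$ is a sample of rate $2m$ from that subcube, while $A\cup B^i$ is a sample of rate $2m$ from a random $i$-subcube. Moreover, $\mathbb EH(B)=\mathbb EH(B^i)$. So the left side of (4) equals $\mathbb E[I(A;B)-I(A;B^i)]$. Now
$$I(A;B)-I(A;B^i)\le I(A;B\mid B^i)\le H(B\mid B^i)-H(B\mid B^i,A,A^i).$$
By the chain rule,
$$H(B\mid B^i,A,A^i)\ge H(A,B\mid A^i,B^i)-H(A\mid A^i).$$
Taking expectations proves (4).

Let $k=\lfloor\log q\rfloor$. Divide (4) by $2m$ and sum over $m=1,2,4,\dots,2^{k-1}$. The right side telescopes to at most $G_i(1)$. Next sum over $i$, so that the left side telescopes. Since $\Phi_0(m)\le h_0$, we get
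$$\sum_{j=1}^k\frac{\Phi_n(2^j)}{2^j}\le h_0+\sum_i\mathrm{Inf}_i .$$
The terms on the left are nonincreasing, because $\Phi_n(2m)\le2\Phi_n(m)$. So the last term is at most $1/k$ times the right side.

Finally, let $X$ be Poisson with mean $m=2^k\le q$. The chain rule and the monotonicity of $e$ give
$$\Phi_n(m)=\mathbb E\sum_{0\le j<X}e(j)\ge e(q)\,\mathbb E\min\{X,m\}\ge e(q)\big(m-\tfrac12\sqrt m\big)\ge\frac m2\,e(q).\qquad\square$$

*Proof of Theorem 3.* By the minimax theorem we may assume that the concept $F$ is drawn from a known prior on $L$-Lipschitz concepts.

**Reducing the Entropy.** Condition on the first example $(x_0,F(x_0))$. Now $F(x)$ has at most $\Delta^{d_H(x,x_0)}$ possible values, so $h_0\le\frac n2\log\Delta$. Also $\mathrm{Inf}_i\le\log\Delta$. Any two remaining concepts are within $2Ln$ of each other at every instance.

Condition on $q$ more examples. Let $\pi$ be the posterior, and let $p_x$ be the law of $F(x)$ under $\pi$. By Lemma 14,
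$$\mathbb E\ln\frac1{p_x(F(x))}\le\eta:=\frac{3n\ln\Delta}{\lfloor\log q\rfloor}.\tag{5}$$

**From Entropy to Distance.** Put $\bar d(f,g)=\mathbb E_x\,d(f(x),g(x))$. Flipping a bit of $x$ changes $d(f(x),g(x))$ by at most $2L$. The bounded differences inequality (McDiarmid, 1989) therefore gives
$$\Pr_x[f(x)=g(x)]\le\exp\Big(-\frac{\bar d(f,g)^2}{2L^2n}\Big)=:w(f,g).$$
For $f$ in the support of $\pi$, let
$$Z(f)=\sum_g\pi(g)w(f,g),\qquad\nu_f(g)=\frac{\pi(g)w(f,g)}{Z(f)}.$$
Then $Z(f)\ge\mathbb E_x\,p_x(f(x))$. By Jensen's inequality,
$$\mathrm{KL}(\nu_f\|\pi)+\frac{\mathbb E_{g\sim\nu_f}\bar d(f,g)^2}{2L^2n}=\ln\frac1{Z(f)}\le\mathbb E_x\ln\frac1{p_x(f(x))}.$$
Both terms on the left are nonnegative. Averaging and using (5), we obtain
$$\mathbb E\,\mathrm{KL}(\nu_F\|\pi)\le\eta,\qquad\mathbb E\,\mathbb E_{g\sim\nu_F}\bar d(F,g)\le L\sqrt{2n\eta}.\tag{6}$$

**Selecting a Classifier.** The last step is the standard PAC-Bayesian argument (Catoni, 2007). Let $\hat d(g)$ be the average loss of $g$ on the last $q$ examples. Output a sample from the law $\hat\nu(g)\propto\pi(g)e^{-\theta\hat d(g)}$, where $\theta>0$ is chosen below. This law minimizes $\mathbb E_\nu\hat d+\mathrm{KL}(\nu\|\pi)/\theta$ over all $\nu$.

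Fix $F$ and $\pi$. The losses lie in $[0,2Ln]$ and $q\ge n$, so Hoeffding's lemma gives, for each $g$,
$$\mathbb E\,e^{\theta(\bar d(F,g)-\hat d(g))}\le e^{\theta^2L^2n/2}.$$
We apply the variational inequality $\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^\psi$ with $\nu=\hat\nu$ and $\psi=\theta(\bar d-\hat d)$, and then compare $\hat\nu$ with $\nu_F$. In expectation over the last $q$ examples,
$$\mathbb E\,\mathbb E_{\hat\nu}\bar d\le\mathbb E\Big[\mathbb E_{\hat\nu}\hat d+\frac{\mathrm{KL}(\hat\nu\|\pi)}\theta\Big]+\frac{\theta L^2n}2\le\mathbb E_{\nu_F}\bar d+\frac{\mathrm{KL}(\nu_F\|\pi)}\theta+\frac{\theta L^2n}2 .$$
Average over $F$ and $\pi$, use (6), and take $\theta=\sqrt{2\eta/(L^2n)}$. The error is at most
$$2L\sqrt{2n\eta}\le5Ln\sqrt{\frac{\log\Delta}{\lfloor\log q\rfloor}}.\qquad\square$$

## 4. Conclusions and Future Work

For uniform instances, the Lipschitz promise alone is enough to escape the exponential cost of nearest neighbors, unless the label space is doubly exponential. With $q$ examples, the worst-case error per symbol is $L\log\log|\mathcal Y|/\log q$ up to a logarithmic factor, in the range of Theorem 2.

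Two questions remain open. The first is whether that logarithmic factor can be removed. This would give polynomial sample complexity, for each fixed $\varepsilon$, for every metric on labels of polynomial length. Theorem 3 gives polynomial bounds only for spaces with small balls. Theorem 4(b) shows that the factor cannot be removed by improving Theorem 4(a) itself.

The second question is computational. Our learners sample from posteriors and search very large classes. It would be interesting to know for which label metrics the same guarantees can be obtained in time polynomial in the number of examples.
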